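\documentclass[letterpaper,10pt,twocolumn]{article}
\usepackage[margin=19mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{\bf A short convergence proof for multi-agent circumnavigation\\
of a moving circle with bounded radius and range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fonseca, Wei, Johansson and Johansen proposed a protocol by which $n$ agents, one of them carrying range sensors, surround a circle whose centre and radius change at bounded rates. We give a short, self-contained proof of their convergence theorem. As in their analysis, the solution is defined for all time, and the radius and the measured range are bounded. One Lyapunov function gives the stated error bounds, with no use of persistent excitation. Under their excitation hypotheses, one compactness argument makes the constants independent of the target's speed bounds. For the radius, this refinement also assumes that the centre is slow or has bounded acceleration, and an example shows that some such condition is necessary.
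\end{abstract}

\section{INTRODUCTION}

Vehicles that monitor an algal bloom or an oil spill must locate a moving boundary while they travel along it. Fonseca, Wei, Johansson and Johansen \cite{FWJJ} model this boundary as a circle. One agent estimates its centre and radius from distances, and all agents orbit the estimate. Their Theorem~1 states that, under persistent excitation, the agents become equally spaced and the errors are ultimately bounded by multiples of the target's speed bounds.

The estimator is due to Dandach et al.\ \cite{Dandach}, and Shames et al.\ \cite{Shames09,Shames12} used it to circumnavigate a point. Teams circling a point are treated in \cite{Swartling,Boccia}. The sequel \cite{FWJJ19} to \cite{FWJJ} uses a different, least-squares estimator.

The proof in \cite{FWJJ} takes the centre bound from \cite[Prop.~7.1]{Shames12}, argues separately for the radius, and obtains the spacing from a nonlinear consensus theorem. The established analysis of this estimator has several layers: excitation is carried through the measurement filter \cite{Dandach}, Anderson's theorem \cite{Anderson} gives exponential stability (see \cite[Sec.~V]{Shames09}), and drift is treated as a perturbation.

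We use none of these results. The two estimators are one equation, so we treat them together. The main observation is that the sensing agent keeps turning around the estimated centre while it stays at bounded range from the true one. A large estimation error would therefore have to rotate, and the estimator cannot rotate a large error without shrinking it. This proves the theorem in the setting of \cite{FWJJ}, that is, for solutions defined for all time with bounded radius and range. Excitation is needed only to make the constants uniform.

Several ingredients are borrowed. The radial and angular equations appear in \cite{FWJJ}, and polar coordinates are standard in encirclement \cite{Kim,Franchi}. The residual $d$ below comes from \cite{Dandach} and \cite[Lemma~4.1]{Shames09}. Adding a cross term to a Lyapunov function is a classical device \cite{Malisoff}, although we have not seen this particular function elsewhere. The compactness step follows the method of limiting equations \cite{Artstein}; compare \cite{Chaillet} and, for a stationary target, \cite[App.~A]{Shames09}.

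Section~\ref{s:pre} proves two elementary facts, and Section~\ref{s:prob} fixes the setting. Section~\ref{s:main} contains the protocol, the theorem and its proof. Section~\ref{s:ex}, which the proof does not use, gives examples concerning the hypotheses. Section~\ref{s:con} concludes.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $E=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Agent indices are taken modulo $n$. Signals are locally Lipschitz, and relations involving derivatives hold almost everywhere.

\section{PRELIMINARIES}\label{s:pre}

We begin with consensus on a directed ring.

\begin{lemma}\label{l:ring}
The system $\dot\beta_i=\beta_{i+1}-\beta_i$ preserves nonnegativity and the sum of the $\beta_i$, and each $\beta_i$ tends to their mean.
\end{lemma}

\begin{proof}
The sum has derivative zero. With $S$ the cyclic shift, $\beta(t)=e^{-t}e^{tS}\beta(0)$, and $e^{tS}$ has nonnegative entries. The eigenvalues of $S$ are the $n$ distinct $n$th roots of unity, so every mode decays except the constant vector.
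\end{proof}

The next definition and lemma serve only for the uniform constants.

\begin{definition}
Let $\mu,T>0$. A signal $f$ is \emph{$(\mu,T)$-p.e.}\ if $\int_t^{t+T}ff^\top\ge\mu I$ for every $t\ge0$. It is \emph{persistently exciting} (p.e.) if this holds for some $\mu,T$.
\end{definition}

\begin{lemma}\label{l:window}
Fix $\gamma>0$. For continuous $v:[0,T]\to\R^m$, let $\Phi_v$ be the transition matrix over $[0,T]$ of $\dot\xi=-\gamma vv^\top\xi$. Solutions of this equation have nonincreasing norm. If $v^j\to v$ uniformly and $\|\Phi_{v^j}\|\to1$, then $a^\top v\equiv0$ for some unit vector $a$.
\end{lemma}

\begin{proof}
We have $\frac{d}{dt}\|\xi\|^2=-2\gamma(v^\top\xi)^2$. Continuous dependence gives $\|\Phi_v\|=1$, so some solution has $\|\xi(T)\|=\|\xi(0)\|=1$. Then $v^\top\xi\equiv0$, and hence $\xi$ is constant.
\end{proof}

\section{PROBLEM STATEMENT}\label{s:prob}

The target has centre $c(t)\in\R^2$ and radius $r(t)>0$. As in \cite{FWJJ}, there are positive constants $\varepsilon_1,\varepsilon_2$ with
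\begin{equation}\label{e:speed}
\|\dot c\|\le\varepsilon_1,\qquad |\dot r|\le\varepsilon_2 .
\end{equation}
The agents obey $\dot p_i=u_i$ in $\R^2$. Agent~1 measures $D_1^c=\|c-p_1\|$ and $D_1^b=|r-D_1^c|$, and broadcasts estimates $\hat c,\hat r$. Put $\hat D_i^c=\|\hat c-p_i\|$. Let $\beta_i$ be the counterclockwise angle from $p_i-\hat c$ to $p_{i+1}-\hat c$, followed continuously in time. The agents start in cyclic order, so $\beta_i(0)\ge0$ and $\sum_i\beta_i(0)=2\pi$.

\begin{assumption}\label{a:bd}
The signals $r$ and $D_1^c$ are bounded.
\end{assumption}

This assumption is made in \cite{FWJJ} just after equation (17), though it is not repeated in the theorem there. Without it that theorem is false (Example~B). We do not need the further bounds on $c$, $p_1$ and the filter outputs that \cite{FWJJ} assumes. Let $M$ be a common upper bound for $r$, $D_1^c$, $\varepsilon_1$ and $\varepsilon_2$.

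\medskip\noindent\textbf{Problem 1.} For the protocol of \cite{FWJJ}, find $K_1,K_2,K_3$ such that, for every $i$,
\begin{align}
\limsup_{t\to\infty}\|\hat c-c\|&\le K_1\varepsilon_1,\label{e:g1}\\
\limsup_{t\to\infty}|\hat r-r|&\le K_2\varepsilon_2,\label{e:g2}\\
\limsup_{t\to\infty}|\hat D_i^c-\hat r|&\le K_3\varepsilon_2,\label{e:g3}\\
\lim_{t\to\infty}\beta_i&=2\pi/n.\label{e:g4}
\end{align}

\section{MAIN RESULTS}\label{s:main}

We first recall the protocol. Fix gains $\alpha,\gamma>0$. For a signal $f$, put $Hf=\dot z$, where $\dot z=-\alpha z+f$ and $z(0)=0$. Thus
\begin{equation}\label{e:H}
\tfrac{d}{dt}Hf=-\alpha Hf+\dot f .
\end{equation}
The estimators (24) and (33) of \cite{FWJJ} both read
\begin{equation}\label{e:est}
\begin{gathered}
\dot{\hat x}=-\gamma v\,(h+v^\top\hat x),\\
v=Hy,\qquad h=\tfrac12H\big(\|x-y\|^2-\|y\|^2\big).
\end{gathered}
\end{equation}
For the radius, $(x,y)=(r,D_1^c)$, and for the centre, $(x,y)=(c,p_1)$. In each case $\|x-y\|$ is a measured distance. With the bearing $\psi_i=(\hat c-p_i)/\hat D_i^c$, the control law is
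\begin{equation}\label{e:u}
u_i=\dot{\hat c}+(\hat D_i^c-\hat r-\dot{\hat r})\psi_i+\beta_i\hat D_i^cE\psi_i .
\end{equation}
A \emph{solution} means a solution of this closed loop on $[0,\infty)$. The excitation hypotheses of \cite{FWJJ} concern all $t\ge0$, so they presuppose such a solution; see also Remark~\ref{r:sing}.

\begin{theorem}\label{t:main}
Consider a solution that satisfies \eqref{e:speed} and Assumption~\ref{a:bd}.
\begin{enumerate}
\item[(a)] There exist $K_1,K_2,K_3$ for which \eqref{e:g1}--\eqref{e:g4} hold. Any $K_3\ge0$ will do.
\item[(b)] If $\dot p_1$ is $(\mu,T)$-p.e., then $K_1$ can be chosen to depend only on $\alpha,\gamma,n,M,\mu,T$.
\item[(c)] The same holds for $K_2$ if $\dot D_1^c$ is $(\mu,T)$-p.e.\ and either $\varepsilon_1\le\frac13\sqrt{\mu/T}$ or $\dot c$ is $M$-Lipschitz.
\end{enumerate}
\end{theorem}

Statement (a) is Theorem~1 of \cite{FWJJ}, without its excitation hypotheses and without its condition $\hat D_i^c(0)>\hat r(0)>0$. There, as in (a), the constants are chosen after $\varepsilon_1$ and $\varepsilon_2$. Statements (b) and (c) give the stronger conclusion that they do not depend on $\varepsilon_1,\varepsilon_2$. For $K_2$, this stronger conclusion is false under the hypotheses of \cite{FWJJ} alone (Example~A).

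\begin{proof}
Parts 1--3 prove (a), and part 4 proves (b) and (c). We write $f=O(g)$ if $\|f\|\le Cg$ for all sufficiently large $t$, with $C$ depending only on $\alpha,\gamma,n,M$. How large $t$ must be may depend on the solution.

\medskip\noindent\emph{1) The formation.}
Write $\rho_i=\hat D_i^c$ and $\psi_i=-(\cos\theta_i,\sin\theta_i)^\top$, so that $\dot\psi_i=-\dot\theta_iE\psi_i$. Differentiating $p_i=\hat c-\rho_i\psi_i$ and comparing with \eqref{e:u} gives
\begin{equation}\label{e:polar}
\tfrac{d}{dt}(\rho_i-\hat r)=-(\rho_i-\hat r),\qquad \dot\theta_i=\beta_i .
\end{equation}
The first equation proves \eqref{e:g3} with $K_3=0$. The second gives $\dot\beta_i=\beta_{i+1}-\beta_i$, so Lemma~\ref{l:ring} yields $0\le\beta_i\le2\pi$ and \eqref{e:g4}. From now on $p,\rho,\psi,D$ stand for $p_1,\rho_1,\psi_1,D_1^c$.

\medskip\noindent\emph{2) The error equation.}
Take either estimator, and let $\varepsilon$ be the bound on $\|\dot x\|$ in \eqref{e:speed}. Put $w=v+x-y$ and $d=h+v^\top x$. By \eqref{e:H},
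\begin{equation}\label{e:wd}
\begin{aligned}
\dot w&=-\alpha w+\alpha(x-y)+\dot x,\\
\dot d&=-\alpha d+w^\top\dot x .
\end{aligned}
\end{equation}
Since $\|x-y\|\le M$, we get in turn $w=O(1)$, $v=O(1)$ and $d=O(\varepsilon)$. Hence $\tilde x=\hat x-x$ satisfies
\begin{equation}\label{e:err}
\dot{\tilde x}=-\gamma v(v^\top\tilde x+d)-\dot x=-\gamma vv^\top\tilde x+O(\varepsilon).
\end{equation}

\medskip\noindent\emph{3) The error bounds.}
For the centre estimator, put
\[
s=v^\top\tilde c,\qquad N=\sqrt{1+\|\tilde c\|^2},\qquad g=\tilde c^{\top}E\psi .
\]
We have $\tilde c=\rho\psi+(p-c)$ and $\|p-c\|\le M$. Therefore $g=O(1)$, and both $\rho$ and $\tilde c^\top\psi$ equal $N+O(1)$. By \eqref{e:err},
\[
\dot N=-\gamma s^2/N+O(1).
\]
By part 1, $E\dot\psi=\beta_1\psi$, and $\beta_1\ge2/n$ for large $t$. So there is $C=C(\alpha,\gamma,n,M)>0$ such that, for large $t$,
\begin{align*}
\dot g=\beta_1\tilde c^\top\psi+\dot{\tilde c}^{\top}E\psi
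&\ge\frac{2N}{n}-C|s|-C\\
&\ge\frac Nn-\frac{nC^2s^2}{4N}-C ,
\end{align*}
where the last step is the arithmetic--geometric mean inequality. Let $k=nC^2/(4\gamma)$ and $L=kN-g$. The terms in $s^2$ cancel, leaving
\[
\dot L\le-\frac Nn+O(1)=-\frac{L}{kn}+O(1).
\]
Thus $L\le O(1)$, and so $\tilde c$ and $\rho$ are $O(1)$. Since $\rho-\hat r\to0$ and $r\le M$, also $\tilde r=O(1)$. Dividing the bounds on $\tilde c$ and $\tilde r$ by $\varepsilon_1$ and $\varepsilon_2$ gives $K_1$ and $K_2$. This proves (a).

\medskip\noindent\emph{4) Uniform constants.}
By \eqref{e:est} and \eqref{e:u}, $\dot p$ is a polynomial in $\rho,\hat r,\psi,\beta_1$ and the signals $v,\tilde x,d$ of the two estimators. These are all $O(1)$, so $\dot p$ and $\dot D$ are $O(1)$. By \eqref{e:H} and \eqref{e:polar}--\eqref{e:err}, the derivatives of the listed signals are then $O(1)$ too. In particular, $\dot v$ and $\ddot p$ are $O(1)$.

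Fix the hypothesis of (b), or one of the two alternatives of (c), and the corresponding estimator. It suffices to find $\lambda<1$, depending only on $\alpha,\gamma,n,M,\mu,T$, such that $\|\Phi_{v(t+\cdot)}\|\le\lambda$ for all large $t$. Indeed, variation of constants in \eqref{e:err} then gives
\[
\|\tilde x(t+T)\|\le\lambda\|\tilde x(t)\|+C'T\varepsilon ,
\]
where $C'$ is the constant implicit in \eqref{e:err}. Hence $\limsup\|\tilde x\|\le C'T\varepsilon/(1-\lambda)$.

Suppose there is no such $\lambda$. Then there are windows of length $T$, possibly on different solutions, on which the above bounds hold and $\|\Phi_{v^j}\|\to1$. Here the superscript $j$ marks the $j$th window, shifted to $[0,T]$. Measure $p^j$ and $c^j$ from $p^j(0)$. By the Arzel\`a--Ascoli theorem, we may assume that $v^j,p^j,\dot p^j,c^j$ converge uniformly to $v^*,p^*,\dot p^*,c^*$. Lemma~\ref{l:window} gives a unit vector $a$ with $a^\top v^*\equiv0$. Integrating $\dot y^j=\dot v^j+\alpha v^j$ and passing to the limit shows that $a^\top y^*$ is constant.

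For the centre, $y^*=p^*$. So $a^\top\dot p^j\to0$ uniformly, which contradicts excitation and proves (b).

For the radius, put $b=p-c$, so that $y^*=\|b^*\|$ is constant. Then, uniformly almost everywhere,
\[
|\dot D^j|\le\|\dot b^j-\dot b^*\|+o(1)=\|\dot c^j-\dot c^*\|+o(1).
\]
If $b^*\equiv0$, this holds because $|\dot D^j|\le\|\dot b^j\|$. Otherwise it holds because $\dot D^j=(b^j)^\top\dot b^j/\|b^j\|$ and $(b^*)^\top\dot b^*=0$. In the first alternative of (c), the right side is at most $\frac23\sqrt{\mu/T}+o(1)$. In the second, it tends to zero along a subsequence, again by Arzel\`a--Ascoli. Either way $\int_0^T(\dot D^j)^2<\mu$ for some $j$. This contradiction proves (c).
\end{proof}

\begin{remark}
The radius bound derived in \cite{FWJJ} has $V^2$ in its denominator, where $V=HD$. Since $V$ is the derivative of a bounded filter state, $\liminf|V|=0$. Parts 3 and 4 avoid this division.
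\end{remark}

\begin{remark}\label{r:sing}
The law \eqref{e:u} is undefined when $\hat D_i^c=0$. If $\hat D_i^c(0)>\hat r(0)$, then \eqref{e:polar} gives $\hat D_i^c>\hat r$, so this cannot happen while $\hat r\ge0$. In \cite{FWJJ}, positivity of $\hat r$ is inferred by taking the radius error to be smaller than $r$. Example~C shows that this can fail.

The singularity is nevertheless removable. Let $\rho_i$ take either sign, and use \eqref{e:polar} with $p_i=\hat c-\rho_i\psi_i$ to continue the motion. Theorem~\ref{t:main} holds for these continued solutions, with $\rho_i$ in place of $\hat D_i^c$. In part 3, now $N=|\rho|+O(1)$, and we replace $g$ by $\operatorname{sat}(\rho)g$, where $\operatorname{sat}$ clips to $[-1,1]$. The extra term in the derivative is $O(1)$, because \eqref{e:polar} and \eqref{e:err} give $\dot\rho=O(1)$ whenever $|\rho|\le1$. The rest of the proof is unchanged.
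\end{remark}

\section{EXAMPLES}\label{s:ex}

One construction gives the three examples cited above. We prescribe the range $D$, run the protocol with it, and then choose a centre that produces this range.

Let $\alpha=1$, $n=4$, $\hat c(0)=0$, $\hat r(0)=2$, $\rho_i(0)=3$ and $\beta_i(0)=\pi/2$. By \eqref{e:polar}, $\rho_i=\hat r+e^{-t}$ and $\dot\theta_i=\pi/2$. Set
\[
V=e^{-t}(2+\sin e^t),\qquad D=V+\int_0^tV .
\]
Then $HD=V$, $1\le D\le3$, and $D$ converges exponentially. Yet $\dot D=\cos e^t$ is p.e. The three radii are
\begin{gather*}
\text{A: } r=1,\qquad \text{B: } r=1+t,\\
\text{C: } r=\sqrt{1+24(1-e^{-t})/\gamma}.
\end{gather*}
Below, $\gamma\le1$ is small, and $R$ denotes constants independent of $\gamma$ and $t$.

The radius estimator is $\dot{\hat r}=-\gamma V^2\hat r-\gamma Vh$, with $h=H(\frac12r^2-rD)$. Note that $|Hf(t)|\le2\max_{[0,t]}|f|$ and $H(1-e^{-t})=te^{-t}$. Hence $|\gamma h|\le R\gamma(1+t)^2$ in A and B, and $|\gamma h-12te^{-t}|\le R\sqrt\gamma$ in C. In all cases $|\hat r|\le R$ and $|\dot{\hat r}|\le Re^{-t/2}$. As $\gamma\to0$, we get $\hat r\to2$ uniformly in A and B, while in C
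\[
\hat r(\infty)\to2-12\int_0^\infty te^{-t}V\,dt\le-1 .
\]

For the centre estimator, put $q=-\rho\psi$, $p=\hat c+q$, $v=Hp$, $F=\frac12(D^2-\rho^2)$ and $\sigma=\frac12H(D^2-\|p\|^2)+v^\top\hat c$. Then $\dot{\hat c}=-\gamma\sigma v$, and \eqref{e:H} gives
\[
\dot v=-(1+\gamma\sigma)v+\dot q,\qquad \dot\sigma=-\kappa\sigma+\dot F,
\]
where $\kappa=1+\gamma v^\top(v-q)$. Let $R$ bound $q,\dot q,\dot F,v(0)$ and $\sigma(0)$. For small $\gamma$, both $1+\gamma\sigma$ and $\kappa$ lie in $(\frac12,\frac32)$ on the set $\|v\|,|\sigma|\le2R$. This set is therefore invariant, and the signals exist for all time.

The function $\tau=\sigma-F+F(\infty)$ satisfies $\dot\tau=-\kappa\tau-\kappa(F-F(\infty))$. So $\tau$, $\sigma$ and $\dot{\hat c}$ decay exponentially. It follows that $p$ and $\dot p$ are bounded and that $\dot p-\frac\pi2\hat r(\infty)E\psi\to0$. Since $\psi$ rotates uniformly and $\hat r(\infty)\ne0$, the velocity $\dot p$ is p.e.

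Finally, let $c=p-(D,0)^\top$. This centre is bounded, has bounded speed, and lies at distance $D$ from $p$. The agents start outside the target, with $\hat D_i^c(0)>\hat r(0)>0$. In A and B, $\rho_i$ stays positive. For small $\gamma$ we conclude the following.

\smallskip\noindent\textbf{Example A.} All hypotheses of \cite{FWJJ} hold for every $\varepsilon_2>0$, but $\lim|\hat r-r|\ge\frac12$. So $K_2$ must depend on $\varepsilon_2$, and the condition on the centre in (c) cannot be deleted.

\smallskip\noindent\textbf{Example B.} The speed bounds and both excitation conditions hold, but $|\hat r-r|\to\infty$. So Assumption~\ref{a:bd} cannot be deleted.

\smallskip\noindent\textbf{Example C.} The agents reach $\hat c$ in finite time, although the continued solution of Remark~\ref{r:sing} satisfies the speed bounds, Assumption~\ref{a:bd} and both excitation conditions. So one must either assume that the solution exists for all time or continue it through the singularity.

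\section{CONCLUSIONS}\label{s:con}

For solutions defined for all time with bounded radius and range, the theorem of \cite{FWJJ} follows from polar coordinates, one error equation and one Lyapunov function. Excitation makes the constant for the centre uniform. It does the same for the radius when the centre is slow or has bounded acceleration. These uniform constants come from compactness and are not explicit. We have not treated the scaled and saturated inputs suggested in \cite{FWJJ} for implementation, nor decided whether boundedness of the range follows from the other hypotheses.

\end{document}
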